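# How Much Can a Kernel Learn Silently? A Sharp Alignment Ceiling for Homogeneous MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained from small weights can reshape its neural tangent kernel (NTK) before the loss moves. How good a kernel can be learned this way? We study bias-free fully connected networks of depth $L$ with linear, ReLU or leaky ReLU activations. They are trained by gradient flow on the square loss from a vanishing initialization that correlates positively with the target. For whitened inputs of equal norm in dimension $D$ and labels $\pm1$, we prove that a silently learned kernel places at most a fraction $L/(L+D-1)$ of its trace on the target. Linear networks attain this value, so neither width nor nonlinearity improves it. Regression with such a kernel needs $\Omega(D/L)$ fresh examples to relearn the original task, if the ridge is at least a fixed fraction of the kernel's mean diagonal entry. At depth two the ceiling holds throughout training from a balanced initialization. At depth three it need not. We construct whitened data and an open set of initializations for which a ReLU network converges to an NTK with almost all of its trace on the target.

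## 1 Introduction

One way to describe feature learning is through the NTK (Jacot et al., 2018). Outside the lazy regime this kernel changes during training, and experiments show that it turns toward the labels (Fort et al., 2020; Baratin et al., 2021). A network can then be viewed as a device that designs a kernel for its task.

Atanasov, Bordelon & Pehlevan (2022) identified a setting where this view becomes exact, which they named *silent alignment*. From small weights, the NTK settles on its shape while the loss is still flat, and afterwards it only grows. For linear networks of depth $L$ with teacher direction $\beta$, they found the shape
$$K(x,x')\propto x^\top\big[(L-1)\beta\beta^\top+I\big]x'. \tag{1}$$
They observed the effect in ReLU networks too, and computed how the spike in (1) helps transfer learning.

In high dimension this spike is weak: it has size $L$ and competes with $D-1$ irrelevant directions. We ask whether a nonlinear network can do better. The derivation of (1) does not settle this, since it uses matrix conservation laws that ReLU networks lack. We find that no improvement is possible in the silent phase, although nearly perfect alignment is possible later.

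Our contributions, all for bias-free MLPs with homogeneous piecewise linear activations, are as follows.

1. In Section 2, we bound the fraction of the trace that a silently learned kernel places on the target by $L/(L+d-1)$, where $d$ is an explicit effective dimension of the task. The bound holds at any width, as the initialization vanishes with the task fixed, provided the initial function correlates positively with the target. Linear networks attain it.

2. In Section 3, we deduce that regression with this kernel and a non-negligible ridge needs $\Omega(d/L)$ fresh examples. If the weights grow along a ray to an exact fit and the input law is symmetric, we bound the learning curve for every ridge, including zero.

3. In Section 4, we show that balanced two layer networks obey the ceiling at all times. We then construct a task on which a three layer ReLU network, from an open set of small initializations, ends with alignment arbitrarily close to one.

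### 1.1 Related Works

The closest work is Atanasov et al. (2022). Shan & Bordelon (2021) also analyze NTK alignment in deep linear and two layer ReLU networks, and Martin et al. (2026) describe silent alignment in two layer linear networks at proportional width. Boursier et al. (2022) and Town et al. (2026) solve the small-initialization dynamics of two layer ReLU networks on orthogonal data. These works compute trajectories in particular models. We know of no earlier ceiling for deep nonlinear networks.

Early directional convergence is studied by Maennel et al. (2018) and Kumar & Haupt (2024). We do not need it. Our proof combines three known ideas: conservation of differences of layer norms (Du et al., 2018), monotonicity of a normalized margin (Lyu & Li, 2020), and the link between first layer gradients and input gradients (Ma & Ying, 2021).

Classical kernel lower bounds concern rotation-invariant kernels or one kernel serving many targets (Ghorbani et al., 2021; Kamath et al., 2020). They do not apply to a kernel trained on the target in question. Such kernels have been studied empirically by Long (2021) and Vyas et al. (2022). Our bounds concern the full tangent kernel. Retraining only the last layer can have dimension-free sample complexity (Damian et al., 2022).

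## 2 The Alignment Ceiling

Let $p$ be a distribution on $\mathbb R^D\setminus\{0\}$ with finite second moment. It may be a finite training set or a population. Inner products and norms of functions are taken in $L^2(p)$, and the target satisfies $\|y\|=1$. The network is
$$f(x)=W^L\phi\big(W^{L-1}\cdots\phi(W^1x)\big),\qquad \phi(s)=\max(s,\nu s),\quad \nu\in[0,1],$$
with scalar output, $L\ge2$ and arbitrary widths. Its weights follow gradient flow on $\frac12\|y-f\|^2$:
$$\dot\theta=\mathbb E\big[(y-f)\nabla_\theta f\big],\qquad\theta(0)=\sigma\theta_0 .$$
The NTK is $K_t(x,x')=\nabla_\theta f(x)\cdot\nabla_\theta f(x')$.

At a kink, any convex combination of backpropagated gradients may be used, with the same choice in the flow and in the kernel. Our statements hold for every absolutely continuous solution. The chain rule remains valid at almost every time, because a preactivation has zero derivative almost everywhere on its zero set. Backpropagation also gives
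$$\operatorname{tr}\big(W^{\ell\top}\nabla_{W^\ell}f(x)\big)=f(x),\qquad\nabla_{W^1}f(x)=\delta(x)x^\top, \tag{2}$$
where $\delta(x)$ is the gradient with respect to the first layer preactivations.

We regard $K$ as an operator on $L^2(p)$, so that $\operatorname{tr}K=\mathbb E K(x,x)$, and use two measures of alignment:
$$S(K)=\frac{\langle y,Ky\rangle}{\operatorname{tr}K}\ \le\ A(K)=\frac{\langle y,Ky\rangle}{\|K\|_F}\ \le\ 1 .$$
Atanasov et al. use $A$. The trace alignment $S$ is the one that enters our sample complexity bounds.

### 2.1 The First Layer Keeps the Trace Large

A network that correlates with the target must respond to its first layer. By (2), this response involves every input direction, relevant or not. We quantify the cost by the effective dimension
$$d=\Big\|\mathbb E\Big[y(x)^2\,\frac{xx^\top}{|x|^2}\Big]\Big\|_{op}^{-1}\in[1,D]. \tag{3}$$
For labels $\pm1$ and inputs of equal norm, $d$ is the trace of $\mathbb E xx^\top$ divided by its top eigenvalue. If such data are whitened, then $d=D$.

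**Lemma 1.** *For all weights, with $U=\max_\ell\|W^\ell\|_F^2>0$,*
$$\operatorname{tr}K\ \ge\ (d+L-1)\,\frac{\langle y,f\rangle^2}{U}.$$
*Suppose that $p=\mathcal N(0,I)$ and that $y$ has mean zero, with Hermite expansion $y=\sum_{k\ge1}y_k$. Then the inequality also holds with $d$ replaced by*
$$d_G=D\big/\|\mathbb E\nabla\psi\nabla\psi^\top\|_{op}\ \ge\ D,\qquad\psi=\textstyle\sum_k y_k/k .$$

The proof is in Appendix A.

### 2.2 Phase I: Alignment at Small Weights

We measure progress by the loss saved relative to the zero function,
$$M(t)=\tfrac12-\tfrac12\|y-f_t\|^2 .$$
We say that *silent alignment holds* if there are times $\tau_\sigma$ with $M(\tau_\sigma)\to0$ as $\sigma\to0$, such that $K_t=g(t)K_\infty$ for $t\ge\tau_\sigma$ and some scalar function $g$.

A kernel with a large trace and high alignment fits the target quickly. By Lemma 1, it makes $M$ grow at least like $|\theta|^{S(d+L-1)}$. Homogeneity permits only $|\theta|^L$. Comparing these exponents gives our main result, proved in Appendix B.

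**Theorem 1.** *Fix the task, the architecture and a direction $\theta_0$ with $\langle y,f_{\theta_0}\rangle>0$. There are constants $C,\Delta_0,\sigma_0>0$, depending on these, with the following property. If $\sigma<\sigma_0$ and $\Delta=M(\tau)\le\Delta_0$, then*
$$\operatorname*{ess\,inf}_{t\ge\tau,\ M(t)\le\sqrt\Delta}S(K_t)\ \le\ \frac{L}{L+d-1}+\frac{C}{\log(1/\Delta)} .$$
*In particular, if silent alignment holds, then*
$$\limsup_{\sigma\to0}S(K_\infty)\ \le\ \frac{L}{L+d-1}.$$
*For Gaussian inputs and a target of mean zero, $d$ may be replaced by $d_G$.*

The first inequality does not assume that the shape of the kernel freezes. It says that no fixed level above the ceiling can be reached silently and then kept. The sign condition has probability $1/2$ for a symmetric random readout, provided the initial correlation is almost surely nonzero.

### 2.3 Whitened Data

**The ceiling is attained.** Suppose $\mathbb E xx^\top=I$, $|x|^2=D$ and $y=\beta\cdot x\in\{\pm1\}$. Examples are the hypercube with $y=x_1$, and $D$ orthogonal inputs with arbitrary signs as labels. A linear network of width one with $\theta_0=(\beta,1,\dots,1)$ stays on its initial ray. Its kernel is (1) at all times, so $S=L/(L+D-1)$.

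**Frobenius alignment.** Whitening $n$ linearly independent inputs makes them orthogonal, and labels $\pm1$ then give $d=n$. The diagonal entries of $K$ in an orthonormal basis containing $y$ show that
$$\|K\|_F^2\ge\langle y,Ky\rangle^2+\frac{(\operatorname{tr}K-\langle y,Ky\rangle)^2}{n-1}.$$
Under silent alignment and the sign condition, Theorem 1 therefore gives
$$\limsup_{\sigma\to0}A(K_\infty)\le\frac{L}{\sqrt{L^2+n-1}}.$$
This is again exactly the value of the linear network.

**Nonlinear targets.** Let $x$ be Gaussian and $y=k^{-1/2}\sum_{i\le k}\chi(x_i)$, where $\chi$ has unit norm and is orthogonal to affine functions. Then $\mathbb E\nabla\psi\nabla\psi^\top$ is diagonal with entries at most $1/(2k)$. The ceiling falls to $L/(L+2kD-1)$.

## 3 Transfer Learning with a Silently Learned Kernel

We now freeze the learned kernel and ask it to relearn its own target. Draw $P$ fresh inputs independently from $p$, with noiseless labels $\mathbf y$ and Gram matrix $\mathbf K$. The regression solution is
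$$\hat f(x)=\mathbf k(x)^\top(\mathbf K+\lambda I)^{+}\mathbf y,\qquad \mathbf k(x)_\mu=K(x,x^\mu).$$

We call a trained network *radial* if $f=y$ and $\theta=c\,\mathbb E[y\nabla_\theta f]$ for some $c>0$. This holds whenever the flow travels along a ray $s(t)\theta$ toward an exact fit, since its velocity there is $s^{L-1}(1-s^L)\mathbb E[y\nabla_\theta f]$. That is the form of Phase II in the whitened scalar linear networks of Atanasov et al. A nonlinear example is a balanced ReLU chain fitting a single ReLU neuron on Gaussian inputs.

**Theorem 2.**

*(a) For any kernel and any ridge $\lambda\ge\gamma\operatorname{tr}K$ with $\gamma>0$,*
$$\mathbb E\|y-\hat f\|^2\ge1-\sqrt{P\,S(K)/\gamma}.$$
*For the silently learned kernel of Theorem 1, error $1/2$ thus requires $P\ge(1-o(1))\,\gamma(L+d-1)/(4L)$ as $\sigma\to0$.*

*(b) Let $p$ be invariant under permutations and sign changes of the coordinates, and let $K$ be the NTK of a radial network. For every $\lambda\ge0$ and $P\le D$,*
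$$\mathbb E\|y-\hat f\|^2\ \ge\ \left(\frac{1-P/D}{1+(L-1)P/D}\right)^2 .$$

The proof is in Appendix C. There we also compute the ridgeless error of the linear kernel (1) on Gaussian data. As $P,D\to\infty$ proportionally, it tends to
$$\frac{1-P/D}{(1+(L-1)P/D)^2}.$$
No radial network improves on this learning curve by more than the factor $1-P/D$, whatever its width and target.

## 4 Alignment After the Silent Phase

Theorem 1 leaves room for the kernel to improve once the loss has started to fall. Whether it can do so depends on the depth.

### 4.1 Two Layer Networks

**Theorem 3.** *Let $f=\sum_ja_j\phi(w_j\cdot x)$, and let $d$ be as in (3). Uniformly in $t$,*
$$\langle y,K_ty\rangle\le\frac{2}{d+1}\operatorname{tr}K_t+O(\sigma^2).$$
*The error term is absent if $|w_j|\le|a_j|$ for every $j$ at initialization.*

*Proof.* Write $\phi_j'=\phi'(w_j\cdot x)$ and $T_j=\mathbb E[\phi_j'^2|x|^2]$. By Cauchy–Schwarz and (3), $|\mathbb E[y\phi_j'x]|^2\le T_j/d$. Put
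$$c_j=\langle y,\phi(w_j\cdot x)\rangle^2\le|w_j|^2T_j/d,\qquad t_j=a_j^2T_j/d .$$
Then $\langle y,Ky\rangle\le\sum_j(c_j+t_j)$ and $\operatorname{tr}K\ge\sum_j(c_j+d\,t_j)$. Hence
$$\langle y,Ky\rangle-\frac{2}{d+1}\operatorname{tr}K\le\frac{d-1}{d+1}\sum_j(c_j-t_j)\le\frac{\mathbb E|x|^2}{d}\sum_j\big(|w_j|^2-a_j^2\big)_+ .$$
Each difference $|w_j|^2-a_j^2$ is conserved by the flow. ∎

### 4.2 Three Layer ReLU Networks

**Theorem 4.** *Let $D\ge3$ and $\varepsilon>0$. Consider the three layer ReLU network with two units in each hidden layer. There are a finitely supported $p$ with $\mathbb E xx^\top\propto I$, a target with $d\ge D-1-\varepsilon$, and a nonempty open set of directions $\theta_0$ with $\langle y,f_{\theta_0}\rangle>0$, such that for all sufficiently small $\sigma$:*

1. *The flow converges to zero loss.*
2. *The final NTK satisfies $S(K_\infty)\ge1-\varepsilon$.*
3. *With probability at least $\frac12-\varepsilon$, ridgeless regression with $K_\infty$ on one fresh example has squared error at most $\varepsilon$.*

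Theorem 1 applies to these same runs and gives a ceiling of about $3/D$ in the silent phase. The linear kernel (1) would need depth of order $D/\varepsilon$ to reach $S=1-\varepsilon$.

The construction, given in Appendix D, uses three rare examples. Fitting them forces a first layer unit to grow large, so that it can inhibit a second layer unit. On the common examples the inhibited unit is off, and the other second layer unit reuses the large feature through very small weights. On those examples the first layer gradient is negligible, and the kernel is nearly of rank one.

The rare examples carry a small part of the loss, but this part does not vanish with $\sigma$, so there is no conflict with Theorem 1. The data are engineered, and a random initialization lands in the open set with positive but small probability. We do not claim that this behavior is typical.

## 5 Conclusion

For homogeneous MLPs on whitened binary tasks with inputs of equal norm, the linear kernel of Atanasov et al. has the largest trace alignment that silent alignment can produce from a positively correlated start. With a non-negligible ridge, a silently learned kernel needs order $D/L$ examples to relearn its own task. Better tangent kernels are reachable by gradient flow, already at depth three, but they must form after the silent phase.

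Our ceiling relies on homogeneity, a dense first layer and plain gradient flow. It does not cover convolutional first layers or adaptive optimizers. Whether wide ReLU networks exceed it with high probability on natural tasks remains open.

# Appendix

## A Lower Bound on the Trace

We prove Lemma 1. Let $K^\ell$ be the contribution of layer $\ell$ to the NTK. For $\ell\ge2$, equation (2) gives $\|\nabla_{W^\ell}f(x)\|_F^2\ge f(x)^2/U$. Thus
$$\operatorname{tr}K^\ell\ge\|f\|^2/U\ge\langle y,f\rangle^2/U.$$

For the first layer, $f=\delta\cdot W^1x$ and $\operatorname{tr}K^1=\mathbb E|\delta|^2|x|^2$. By Cauchy–Schwarz,
$$\langle y,f\rangle^2\le\operatorname{tr}K^1\cdot\mathbb E\frac{y^2|W^1x|^2}{|x|^2}\le\operatorname{tr}K^1\cdot\frac Ud .$$
Summing over layers proves the first claim.

Now let $x$ be Gaussian, and put $\Gamma=\mathbb E\nabla\psi\nabla\psi^\top$. We have $\nabla_xf=W^{1\top}\delta$ almost everywhere. Let $\tilde\delta=(W^{1\top})^+\nabla_xf$, the projection of $\delta$ onto the range of $W^1$. It depends only on $x/|x|$, which is independent of $|x|$. Hence $\operatorname{tr}K^1\ge D\,\mathbb E|\tilde\delta|^2$.

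Gaussian integration by parts gives
$$\langle y,f\rangle=\mathbb E[\nabla\psi\cdot\nabla_xf]=\mathbb E[\tilde\delta\cdot W^1\nabla\psi].$$
Therefore $\langle y,f\rangle^2\le\mathbb E|\tilde\delta|^2\cdot U\|\Gamma\|_{op}\le\operatorname{tr}K^1\cdot U/d_G$. Finally, $\operatorname{tr}\Gamma=\sum_k\|y_k\|^2/k\le1$, so $d_G\ge D$. ∎

## B Kernel Alignment in Phase I

Let $R=|\theta|$, and choose $B$ with $\|f_\theta\|\le BR^L$ for all $\theta$. Note that $M=\langle y,f\rangle-\frac12\|f\|^2$. The chain rule and (2) give
$$\dot M=|\dot\theta|^2,\qquad\frac{d}{dt}\|W^\ell\|_F^2=2M-\|f\|^2\quad\text{for every }\ell. \tag{4}$$

**Lemma 2.** *There are $c,R_0>0$ such that, for small $\sigma$, the norm $R$ increases to $R_0$ in finite time, and $cR^L\le M\le BR^L$ until then.*

*Proof.* The upper bound follows from $M\le\|f\|$. Put $m=M/R^L$. As $\sigma\to0$,
$$m(0)\to m_0=\langle y,f_{\theta_0}\rangle/|\theta_0|^L>0.$$
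Choose $R_0$ with $B^2R_0^L\le m_0/4$.

While $m\ge m_0/2$ and $R\le R_0$, we have $\|f\|^2\le M/2$. Hence
$$\dot R=\frac LR\Big(M-\tfrac12\|f\|^2\Big)\ge\tfrac38Lm_0R^{L-1}.$$
Since $\dot M\ge\dot R^2$,
$$\dot m\ge-\frac{L\|f\|^2\dot R}{2R^{L+1}}\ge-\frac{B^2}{2}\frac{d}{dt}R^L .$$
So $m\ge m(0)-m_0/8>m_0/2$ for small $\sigma$. The condition on $m$ therefore persists until $R=R_0$. ∎

*Proof of Theorem 1.* Choose $\Delta_0<1$ with $\sqrt{\Delta_0}<cR_0^L$. Let $\tau'$ be the time at which $M=\sqrt\Delta$. Since $M$ is nondecreasing, Lemma 2 applies on $[\tau,\tau']$. On this interval $\|f\|\le C\sqrt\Delta$.

Let $s$ be the essential infimum of $S(K_t)$ on $[\tau,\tau']$. Since $|\mathbb E[f\nabla_\theta f]|\le\|f\|\sqrt{\operatorname{tr}K}$,
$$|\dot\theta|\ge\sqrt{\langle y,Ky\rangle}-\|f\|\sqrt{\operatorname{tr}K}\ge\big(\sqrt s-C\sqrt\Delta\big)\sqrt{\operatorname{tr}K}.$$
Put $G=(\sqrt s-C\sqrt\Delta)_+^2(d+L-1)$. Lemma 1 and $\langle y,f\rangle\ge M>0$ give $\dot M\ge GM^2/U$. By (4), $\dot U\le2M$. Consequently
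$$\frac{d}{dt}\log M\ge\frac G2\,\frac{d}{dt}\log U .$$

Lemma 2 and $R^2/L\le U\le R^2$ give $\frac12\log U=\frac1L\log M+O(1)$. Integrating over $[\tau,\tau']$ yields
$$\tfrac12\log(1/\Delta)\ge G\Big(\tfrac1{2L}\log(1/\Delta)-O(1)\Big).$$
After decreasing $\Delta_0$, this gives $G\le L+C/\log(1/\Delta)$, which implies the stated bound on $s$.

Under silent alignment, take $\tau=\tau_\sigma$. Then $s=S(K_\infty)$ and $\Delta\to0$. The number $d$ entered only through Lemma 1, so the Gaussian version follows as well. ∎

## C Derivation of the Transfer Bounds

**Part (a).** The RKHS norm of the regression solution satisfies
$$\|\hat f\|_K^2=\mathbf y^\top\mathbf K(\mathbf K+\lambda I)^{-2}\mathbf y\le|\mathbf y|^2/(4\lambda).$$
Also $\langle y,\hat f\rangle\le\|\hat f\|_K\langle y,Ky\rangle^{1/2}$ and $\mathbb E|\mathbf y|^2=P$. Hence
$$\mathbb E\|y-\hat f\|^2\ge1-2\,\mathbb E\langle y,\hat f\rangle\ge1-\sqrt{P\langle y,Ky\rangle/\lambda},$$
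which proves the claim.

**Part (b).** We bound the overlap $\langle y,\hat f\rangle$, called learnability by Simon et al. (2023). Pairing $\theta=c\,\mathbb E[y\nabla_\theta f]$ with each layer and using (2) gives $\|W^\ell\|_F^2=c$.

Let $J$ be the parameter Jacobian on the fresh sample, so that $\mathbf y=J\theta/L$. Put $Q_\lambda=J^\top(JJ^\top+\lambda I)^+J$. Then $Q_\lambda\preceq Q_0$, and $Q_0$ is an orthogonal projection. Since $\hat f=\nabla_\theta f\cdot Q_\lambda\theta/L$,
$$\langle y,\hat f\rangle=\frac{\theta^\top Q_\lambda\theta}{cL}\le\frac Lc\,\big|Q_0\theta/L\big|^2=\frac Lc\min_{Jv=\mathbf y}|v|^2 .$$

Let $\Pi$ project onto the span of the fresh inputs, and put $q=\|W^1\Pi\|_F^2/c$. By (2), for every $s$ the vector
$$v=\Big(sW^1\Pi,\ \tfrac{1-s}{L-1}W^2,\dots,\tfrac{1-s}{L-1}W^L\Big)$$
satisfies $Jv=\mathbf y$. Its squared norm is $c[s^2q+(1-s)^2/(L-1)]$, whose minimum over $s$ is $cq/(1+(L-1)q)$. Thus
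$$\|y-\hat f\|\ge1-\langle y,\hat f\rangle\ge\frac{1-q}{1+(L-1)q}.$$

By the symmetry of $p$, the matrix $\mathbb E\Pi$ is a multiple of $I$ with trace at most $P$. So $\mathbb E q\le P/D$. The square of the right side is convex and decreasing on $[0,1]$, and Jensen's inequality completes the proof. ∎

**The linear kernel.** For (1) and $y=\beta\cdot x$, put $q=|\Pi\beta|^2$. The ridgeless solution has coefficient vector
$$\frac{\Pi\beta+(L-1)q\beta}{1+(L-1)q}.$$
Indeed, this function interpolates the sample and lies in the span of the kernel sections. Its error is $(1-q)/(1+(L-1)q)^2$. For Gaussian inputs, $q$ concentrates at $P/D$.

## D A Three Layer Network That Exceeds the Ceiling

### D.1 Data and Initialization

We use parameters $\eta$ (small), $\kappa$ (small), $\Omega$ (large) and $\zeta$ (small), chosen in this order. We then choose a small neighborhood of initial directions, and finally $\sigma$. In this appendix $c,C$ are absolute constants. Asymptotic notation in $\sigma$ may depend on all earlier choices.

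Write $x=(z,\xi)\in\mathbb R^2\times\mathbb R^{D-2}$. The data are given below. Normalizing the masses and labels only rescales time and the weights, so we leave them unnormalized.

| Input | Mass | Label |
|---|---|---|
| $z_1=(\frac12,1)$ | $\frac12$ | $\frac72$ |
| $z_2=(-\frac12,1)$ | $\frac12$ | $\frac12$ |
| $z_3=(1,-1)$ | $\eta$ | $\frac12$ |
| cluster $(z_4,\xi)$, with $z_4=(0,-1)$ | $\Omega$ | $\kappa$ |
| $z_5$ | $\Omega$ | $0$ |

Outside the cluster, $\xi=0$. The first two points have second moment $\Sigma=\operatorname{diag}(\frac14,1)$. Their labels are $\beta^*\cdot z$ with $\beta^*=(3,2)$. Note that $\beta^*\cdot z_3=1$ exceeds the label of $z_3$.

Let $\mu>\mu'$ be the eigenvalues of $\Sigma+\eta z_3z_3^\top+\Omega z_4z_4^\top$. Take $z_5$ along the eigenvector of $\mu'$, with $\Omega|z_5|^2=\mu-\mu'$ and negative first coordinate. On the cluster, let $\xi$ be uniform on the signed coordinate vectors of length $\sqrt{(D-2)\mu/\Omega}$. The total second moment is then $\mu I$. As $\Omega\to\infty$, we have $z_5\to(-1,0)$, $|\xi|^2\to D-2$ and $d\to D-1$.

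Write the network as
$$f=a\,[a_1h+a_2g]_++b\,[b_1g-b_2h]_+,$$
$$h=[w\cdot z+w_\perp\cdot\xi]_+,\qquad g=[u\cdot z+u_\perp\cdot\xi]_+ .$$
Call the two second layer units A and B. We take $\theta_0$ near the point
$$u=(1,2),\quad b=b_1=3,\quad w=\zeta(1,-2),\quad a_1=b_2=-a_2=\zeta,\quad a=2\zeta,\quad u_\perp=w_\perp=0 .$$
Outputs and labels are nonnegative, and both are positive at $z_1$. So the initial correlation is positive.

The flow conserves
$$a^2-a_1^2-a_2^2,\qquad b^2-b_1^2-b_2^2,$$
$$|u|^2+|u_\perp|^2-b_1^2-a_2^2,\qquad|w|^2+|w_\perp|^2-a_1^2-b_2^2. \tag{5}$$
In particular, $a\ge\max(\zeta\sigma,|a_1|,|a_2|)$ at all times.

We will show that the following *pattern* persists:

- $g$ is active on $z_1,z_2$, and inactive on the cluster and on $z_5$.
- $h$ is active on $z_3$ and on the cluster, and inactive on $z_1,z_2,z_5$.
- $b,b_1,b_2>0$ and $a_1\ge\zeta\sigma/4$.

Each lemma below is a continuity argument. We assume its bounds up to the first time one of them would fail, and show that they then hold with room to spare.

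Let $r_1,r_2,r_3$ be the residuals at the rare points, and put
$$r_4=\kappa-aa_1w\cdot z_4,\qquad\beta=bb_1u,\qquad e=\beta^*-\beta,\qquad\rho^2=\tfrac12r_1^2+\tfrac12r_2^2+\eta r_3^2.$$

Under the pattern, $z_5$ contributes no gradient and $u_\perp$ is frozen. The cluster contributes the loss
$$\tfrac\Omega2r_4^2+\tfrac\mu2(aa_1)^2|w_\perp|^2 .$$
The second term gives $\dot w_\perp=-\mu(aa_1)^2w_\perp$. It also damps $a$ and $a_1$ at relative rates at most $n(t)=\mu a^2|w_\perp|^2$. For a small enough neighborhood,
$$\int n\,dt\le\frac{|w_\perp(0)|^2}{2(\zeta\sigma/4)^2}\le\kappa .$$
Below, $|u\cdot z_4|$ and $|w\cdot z_4|$ always exceed $\zeta\sigma$. After shrinking the neighborhood, $u_\perp$ and $w_\perp$ therefore never change a gate.

Only $z_3$ and the cluster act on $a_1$. Since $\Omega\kappa$ is large,
$$\dot a_1\ge c\,\Omega\kappa|w|a-na_1\quad\text{whenever } r_4\ge\tfrac\kappa2,\ |r_3|\le1,\ w\cdot z_4\ge\tfrac12|w|. \tag{6}$$

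### D.2 Unit B Fits the First Two Points

**Lemma 3.** *There is a time $t_1$ at which $|e|\le1/300$. Until then the pattern holds, and each of the small weights $w,b_2,a,a_1,a_2$ moves by at most $\zeta\sigma/10$.*

*Proof.* Under these bounds $a_2<0$, so A is off at $z_1$ and $z_2$. By (5),
$$|u|^2+\sigma^2\le bb_1\le|u|^2+C\sigma^2.$$
In the time variable $ds=bb_1\,dt$, and for bounded $u$,
$$\frac{du}{ds}=\Sigma(\beta^*-|u|^2u)+O(\eta+\sigma^2).$$

Let $\bar u$ solve the unperturbed equation from $0$, and let $u^*$ be its equilibrium. The region $\{0\le u_1\le u_1^*,\ u_1\le\frac32u_2\}$ is invariant, as we check on its three sides:

- On $u_1=0$, the first component of the velocity is $\frac34$.
- On $u_1=u_1^*$, we have $|u|^2u_1\ge3$, so that component is nonpositive.
- On $u_1=\frac32u_2$, the velocity is a nonnegative multiple of $(\frac34,2)$.

The vector $\bar\beta=|\bar u|^2\bar u$ obeys
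$$d\bar\beta/ds=(|\bar u|^2I+2\bar u\bar u^\top)\Sigma(\beta^*-\bar\beta).$$
Its distance to $\beta^*$ in the norm $|\Sigma^{1/2}\cdot|$ decreases. It therefore stays away from $0$ after leaving it, and converges to $\beta^*$.

Fix $s_1$ with $|\bar\beta(s_1)-\beta^*|<1/600$, and fix a small $s_0>0$. For $s\le s_0$ the velocity of $u$ is close to $(\frac34,2)$. So $u$ stays in the cone $\frac14u_2<u_1<\frac34u_2$, and $|u|\ge s$. On $[s_0,s_1]$, Grönwall's inequality gives $|u-\bar u|\le C(\eta+\sigma)$. This proves the pattern for $g$ and the bound on $e$.

The period $s\le s_0$ lasts a time at most $\int ds/(\sigma^2+s^2)\le C/\sigma$. During it $u\cdot z_3<0$, so B is off wherever $h$ is active. The small weights then have speed at most $C\Omega\zeta^2\sigma^2$, and move by at most $C\Omega\zeta^2\sigma$.

The period $s_0\le s\le s_1$ lasts a time at most $C$. During it their speed is at most $C\eta\zeta\sigma+O(\sigma^2)$. For small $\eta$, $\zeta$ and $\sigma$, the total movement is below $\zeta\sigma/20$. ∎

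### D.3 The Third Point Makes the Feature $h$ Large

**Lemma 4.** *The pattern persists until a time $t_2$ at which*

- *$\rho\le\kappa$ and $a=O(\sigma)$;*
- *$b,b_1,b_2,|u|,|w|$ lie in $[c,C]$;*
- *$w$ is within $o(1)$ of a positive multiple of $z_3$.*

*Proof.* Let $N=bb_2\,w\cdot z_3$ be the inhibition at $z_3$. At time $t_1$ we have $N=o(1)$, and $r_3$ is close to $-\frac12$.

*Step 1: until $r_3=-\frac14$.* Assume $|e|\le1/100$, $N\le1$, $a\le\sigma^{3/4}$, $a_2<0$ and $w\cdot z_3\ge|w|/2$. By (5),
$$b_1=|u|+o(1),\qquad b_2=|w|+o(1),\qquad b^2=b_1^2+b_2^2+o(1).$$
The bounds on $N$ and $\beta$ then give $b_2,|w|\le C$ and $b,b_1,|u|\in[c,C]$. Since $f(z_3)\ge\frac34$ and A contributes $o(1)$, unit B is on at $z_3$ and $N\le0.3$.

The equations of motion give
$$\dot\beta=\big[b^2b_1^2I+(b^2+b_1^2)uu^\top\big]\Sigma e+O(\eta),$$
$$\dot b_2=\eta|r_3|\,b\,w\cdot z_3,\qquad\dot w=\eta|r_3|\,bb_2\,z_3+O(\sigma^{3/2}).$$
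The first equation yields $\frac{d}{dt}|\Sigma^{1/2}e|\le-c|\Sigma^{1/2}e|+C\eta$, which preserves the bound on $e$.

By the other two equations, $b_2+w\cdot z_3$ grows at an exponential rate between $c\eta$ and $C\eta$. It starts at order $\sigma$. It is of order one when the step ends, because $N$ is then close to $\frac14$. The step therefore lasts a time $\Theta(\log(1/\sigma))$, and at its end $|e|\le C\eta$. Throughout, $w$ equals $w(t_1)$ plus a nonnegative multiple of $z_3$, up to $o(\sigma)$. This preserves the pattern for $h$ and the conditions on the direction of $w$.

Unit A is off at $z_1,z_2$, and $r_3<0$. Hence $\dot a_2\le0$ and $\dot a\le C\Omega|w|a$. The equation for $b_2$ gives $\int|w|\,dt\le C/\eta$, so $a=O(\sigma)$. The lower bound on $a_1$ follows from (6). All the assumptions are thus preserved.

*Step 2: convergence on the rare points.* On any further interval of length independent of $\sigma$, we still have $a=O(\sigma)$. Unit A then perturbs the equations for $u,w,b,b_1,b_2$ by $O(\sigma^2)$.

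Up to $o(1)$, the quantity $\rho^2$ is therefore nonincreasing, from an initial value of at most $\eta/16+C\eta^2$. This gives $|r_3|\le0.3$ and $|e|\le C\sqrt\eta$. So B stays on at $z_3$, and $0.1\le N\le0.9$. The vector $w$ moves along $z_3$ up to $o(1)$. Together with (5) and (6), these facts preserve the pattern and give the stated bounds on the weights.

Consider the Jacobian of $(f(z_1),f(z_2),f(z_3))$ with respect to $(u,b_2)$. Up to $O(a^2)$ it is block triangular, with diagonal blocks $bb_1(z_1,z_2)^\top$ and $-b\,w\cdot z_3$. Its inverse is bounded, so the mass-weighted NTK Gram matrix of the three rare points satisfies
$$\mathbf K_{\rm rare}\succeq c\eta I. \tag{7}$$
Hence $\dot\rho\le-c\eta\rho+o(1)$, and $\rho\le\kappa$ after a time bounded independently of $\sigma$. ∎

### D.4 Unit A Fits the Cluster

**Lemma 5.** *The pattern persists forever, and the flow converges to zero loss. In the limit all weights are at most $C$, $w_\perp=0$ and $w\cdot z_4\ge c$.*

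*Proof.* Assume that $(u,w,b,b_1,b_2)$ stays within a small absolute distance of its value at $t_2$. Assume also that $a^2\le C_1\kappa$, for an absolute constant $C_1$ fixed below. Then (7) holds and $w\cdot z_4\ge c$.

Put $X=\Omega a^2|r_4|$. The parameter gradient of $aa_1w\cdot z_4$ has squared norm at least $ca^2$. Its inner product with the gradient at a rare point is $O(a^2)$, whatever the state of the gates of A. Therefore
$$\dot\rho\le-c\eta\rho+CX+Ca^2n,\qquad\frac{d}{dt}|r_4|\le-cX+Ca^2(\rho+n). \tag{8}$$
At $t_2$, both $\rho$ and $|r_4|$ are at most $\kappa$. Integrate the second inequality and substitute it into the integral of the first. For $C_1\kappa\ll\eta$, this gives
$$\int_{t_2}^t\rho\le C\kappa/\eta,\qquad\int_{t_2}^tX\le C\kappa .$$

The weights $(u,w,b,b_1,b_2)$ have speed at most $C(\rho+X)$. They move by at most $C\kappa/\eta$, which preserves the first assumption.

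Next, $|\dot a_2|\le Ca\rho$ gives $a_2^2\le\kappa$, and (8) gives $|r_4|\le2\kappa$. The latter implies $a_1^2\le aa_1\le3\kappa/c$. By (5), $a^2\le(3/c+2)\kappa$. Choosing $C_1>3/c+2$ preserves the second assumption.

While $r_4\ge\kappa/2$, inequality (6) keeps $a_1$ above its lower bound and makes it grow exponentially. So $r_4$ reaches $\kappa/2$. From then on, (8) gives $|r_4|\le3\kappa/4$. Hence $aa_1\ge c\kappa$ and $a_1\ge c\sqrt\kappa$, and the pattern persists.

It follows that $w_\perp$ decays exponentially, and that $\rho$, $|r_4|$ and $n$ are integrable on $[t_2,\infty)$. The trajectory has finite length, so it converges. The residuals are integrable and convergent, so their limits are zero. ∎

### D.5 The Final NTK

*Proof of Theorem 4.* Item 1 is Lemma 5. At the limit, put $H=w\cdot z_4\ge c$, so that $aa_1H=\kappa$. For $x,x'$ in the cluster,
$$K_\infty(x,x')=k_0+k_1\,x\cdot x',$$
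where
$$k_0=(a^2+a_1^2)H^2\ge2\kappa H,\qquad k_1=(aa_1)^2=\kappa^2/H^2 .$$
For large $\Omega$, cluster points satisfy $|x|^2\le D$. So $K_\infty=k_0(1+O(D\kappa))$ on the cluster.

The kernel vanishes at $z_5$. It is bounded at the rare points, uniformly in $\Omega$. These points have total probability $O(1/\Omega)$, while the cluster has probability $\frac12-O(1/\Omega)$. Substituting into the definition of $S$, with $y$ normalized, gives
$$S(K_\infty)\ge1-CD\kappa-o_{\Omega\to\infty}(1).$$

If the single fresh example $x^1$ lies in the cluster, then
$$\hat f(x)=\kappa\,K_\infty(x,x^1)/K_\infty(x^1,x^1).$$
This equals $\kappa(1+O(D\kappa))$ on the cluster, vanishes at $z_5$, and is bounded at the rare points. Its squared error relative to $\|y\|^2$ is $O(D^2\kappa^2)+o_{\Omega\to\infty}(1)$.

Taking $\kappa\ll\varepsilon/D$ and then $\Omega$ large proves items 2 and 3. ∎
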